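# Cube-Root Complexity of Neural Networks for Compositional Functions, Flows and Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Gong bounded the number of neurons needed to approximate a compositional function, the flow of a compositional vector field, and an optimal feedback law. For tolerance $\epsilon$, their exponents of $1/\epsilon$ are $r$, $r+1$ and at least $4r+5$, where $r$ is the largest ratio of input dimension to smoothness among the nodes. For the same networks and a larger class of activation functions, we lower the first exponent to $r/3$. For flows and optimal control we obtain $r/3+(6-r)_+/9$ and twice that number, up to logarithmic factors, with further gains for smoother data. All errors are uniform, and all constants are polynomial in the dimension and the listed problem data. For piecewise rational activations we prove matching lower bounds: up to constants for functions and strongly convex optimization, and up to logarithms for flows and continuous-time control when $r\ge6$.

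## 1 Introduction

Many high dimensional models in control are assembled from functions of a few variables. Kang and Gong [1] turned this observation into an approximation theory. They replace each node of a compositional function by a shallow network, and reach flows and optimal controls by unrolling Euler's method and gradient descent. Their measure of complexity is the number of neurons. The framework was adapted to ReLU networks in [2], and extended to stage costs and merely convex problems in [3]. A related theory for transport equations is given in [4].

Deep networks approximate a single node faster than shallow ones. For $k$ variables and smoothness $m$, ReLU networks with $W$ weights reach the error $W^{-2m/k}$, and every smaller exponent is available for activations with a point of nonzero curvature [5]. For width $N$ and depth $L$, a line of work including [6, 7] has led to the rate $(N^2L^2\log N)^{-m/k}$ [8]. Other activations are treated in [9] and compositional models in [10]. In terms of the number $n$ of neurons, these bounds read $n^{-2m/k}$ up to logarithms. Inserted into [1], they give the exponents $r/2$ for functions and $r/2+1$ for flows.

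For time integration, the closest work is Jacot's multilevel Euler method [11]. If a vector field costs $\epsilon^{-a}$ to approximate, with $a>2$, that method solves the equation at the same order of cost. Its guarantee is in mean square for a given initial state, and it assumes uniformly Lipschitz approximants.

This paper makes three contributions. 1) We show that $n$ neurons achieve the rate $n^{-3m/k}$, with no logarithmic loss, and we deduce the sharp form of [1, Theorem 2]. 2) We construct a high order multilevel integrator that is a single deterministic network. It is accurate for all initial states at once and needs no Lipschitz bound on the approximants. 3) We pass from a cost to its minimizer at the price of a factor $m/(m-1)$ in the exponent, and we show that this factor is necessary.

The table lists exponents of $1/\epsilon$ under the smoothness hypotheses of [1]. Theorem numbers refer to the arXiv version of that paper.

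| Target | Earlier bound | This paper | Lower bound |
|---|---|---|---|
| Compositional function | $r$ [1, Thm. 2] | $r/3$ | $r/3$ |
| Flow | $r+1$ [1, Thm. 4] | $r/3+(6-r)_+/9$ | $r/3$ |
| Minimizer of a compositional cost | $8r+1$ in the setting of [3, Cor. 3.7] | $2r/3$ | $2r/3$ |
| Continuous-time optimal control | at least $4r+5$ [1, Thm. 6] | $2r/3+2(6-r)_+/9$ | $2r/3$ |

Our bounds in rows two and four carry a factor $\log^5(1/\epsilon)$. The lower bounds hold for piecewise rational activations and $r=k/m$, with $m=2$ in the last two rows.

## 2 Neurons vs. weights: where does the cube root come from?

A network with $n$ neurons can contain a dense block of about $n^2$ weights, followed by a thin chain of length about $n$. The block selects one weight, and the chain reads one of $n$ digits of that weight. Thus $n$ neurons can consult a table with about $n^3$ entries. This does not contradict results that are optimal in width and depth, because width times depth is here much larger than $n$.

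Both halves of this mechanism are known. The selection is the device of Paterson and Stockmeyer [12]. Reading digits is the bit extraction behind the VC-dimension bounds of [13], and a polynomial version appears in [5]. The work of Sections 3 and 4 is to turn such tables into uniform approximations without losing a logarithm, using only the local curvature of the activation.

## 3 Building blocks for the networks

### 3.1 Definitions and notations

Following [1], a *compositional function* $\mathbf f$ is given by a layered directed acyclic graph whose non-input nodes $f_{i,j}$ are scalar functions of their $d_{i,j}$ predecessors. Here $i$ is the layer. Affine nodes are called *linear*. The others are *general* and form the set $\mathcal V_G$. The norm of $W^\infty_{m,k}$ is the sum of the $L^\infty$ norms of all derivatives of order at most $m$, on a cube in $\mathbb R^k$.

**Assumption A1.** The domain of $\mathbf f$ is a cube $[-R,R]^d$, and that of $f_{i,j}$ is $[-R_{i,j},R_{i,j}]^{d_{i,j}}$. Each general node lies in $W^\infty_{m_{i,j},d_{i,j}}$ for an integer $m_{i,j}\ge1$. The range of every node lies in the interval accepted by each of its successors.

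Fix $1\le p\le\infty$. Regard the values of all nodes in layers up to $i$ as free variables, each ranging over the interval accepted by its successors in later layers. Let $L_{i,j}$ be a Lipschitz constant of the output, in the $p$-norm, with respect to the value of $f_{i,j}$. For output nodes, $L_{i,j}=1$. The *features* of $\mathbf f$ are $|\mathcal V_G|$ and positive numbers $r,\Lambda,L_{\max}$ such that every general node satisfies
$$d_{i,j}/m_{i,j}\le r,\qquad \max\{R_{i,j}^{m_{i,j}},1\}\|f_{i,j}\|_{W^\infty_{m_{i,j},d_{i,j}}}\le\Lambda,\qquad L_{i,j}\le L_{\max}.$$

A *network* is a directed acyclic graph of neurons $\mathbf z\mapsto\sigma(\mathbf w^T\mathbf z+b)$ with affine outputs. As in [1], edges may skip layers, and the *complexity* is the number of neurons. Intermediate affine operations cost nothing, since they merge into the next neuron.

**Assumption A2.** Either $\sigma(z)=z_+=\max\{z,0\}$, or $\sigma$ is $C^2$ near a point $z_0$ with $\sigma''(z_0)\ne0$.

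This assumption is in force for all upper bounds. It covers every activation allowed in [1].

Logarithms are to base 2. The letters $C,c$ denote positive constants that depend only on $r$, the smoothness orders and the input dimensions of general nodes. In lower bounds they may also depend on $\sigma$. When a statement lists its *data*, $Q$ denotes a quantity bounded by $C(2+\text{sum of the data})^C$. These symbols may change value from line to line.

### 3.2 Some properties of basic networks

Call a network *basic* if its activation is $z^2$ (the square case) or $z_+$ (the ReLU case). Each construction stays within one of these two cases. The first lemma, which is standard, shows that it suffices to construct basic networks.

**Lemma 1.** *Let $\sigma$ be $C^2$ near $z_0$ with $\sigma''(z_0)\neq0$. On any bounded set, a square network of complexity $n$ is a uniform limit of $\sigma$-networks of complexity $2n$.*

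*Proof.* As $h\to0$,
$$\frac{\sigma(z_0+hz)+\sigma(z_0-hz)-2\sigma(z_0)}{h^2\sigma''(z_0)}\to z^2$$
uniformly on bounded sets. Substitute this expression for every neuron and use induction along the graph. ♦

In the square case a product costs two neurons, because $4uv=(u+v)^2-(u-v)^2$. In the ReLU case the same holds for the product of $e\in\{0,1\}$ and $y\in[-1,1]$, because
$$ey=(y+e-1)_+-(-y+e-1)_+.\tag{1}$$

**Lemma 2.**

1. *For $\mu,\eta\in(0,1/4]$ there is a basic network $H:[-2,2]\to[0,1]$ of complexity at most $C(\log\frac1\mu+\log\log\frac1\eta)$ with $|H(z)-\mathbf 1_{z>0}|\le\eta$ for $|z|\ge\mu$. In the ReLU case this error is zero.*
2. *For $Y\ge2\delta>0$, a basic network of complexity at most $C\log(Y/\delta)$ approximates $z_+$ within $\delta$ on $[-Y,Y]$.*
3. *If a network approximates a continuous scalar function $g$ within $\delta$ on a cube, then a network of the same complexity approximates $g$ within $2\delta$ and takes its values in the range of $g$.*

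*Proof.* (1) The ReLU case is immediate. In the square case, iterate $\varrho(z)=(3z-z^3)/2$ starting from $z/2$, and finally map $[-1,1]$ affinely onto $[0,1]$. The map $\varrho$ is odd and increasing on $[-1,1]$ and preserves this interval. Since $\varrho(z)\ge11z/8$ on $[0,1/2]$, a starting value of at least $\mu/2$ reaches $[1/2,1]$ in $C\log(1/\mu)$ steps. From then on the quantity $\frac32(1-z)\le\frac34$ is replaced at each step by at most its square, because $1-\varrho(z)=(1-z)^2(2+z)/2$.

(2) Use $zH(z/Y)$ with $\mu=\eta=\delta/(2Y)$ in the square case.

(3) If the range is $[a-w,a+w]$, replace the approximant $\tilde g$ by $a+\frac{w}{w+\delta}(\tilde g-a)$. ♦

### 3.3 Some properties of tables and grids

**Lemma 3.** *Let $\nu\ge0$ and $\tau\ge1$ be integers, and let $a:\{0,1\}^\nu\to[-1,1]$. There is a basic network $P$ of complexity at most $C\tau2^{\nu/3}$ with $|P-a|\le2\pi2^{-\tau}$ and $|P|\le1$ on $\{0,1\}^\nu$. In the square case, $|P|\le1$ on all of $[0,1]^\nu$.*

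*Proof.* In the square case put $\psi(t)=\cos2\pi t$ and $\Theta(z)=2z^2-1$. In the ReLU case put $\psi(t)=1-4\operatorname{dist}(t,\mathbb Z)$ and $\Theta(z)=2|z|-1$. In both cases $\psi$ is 1-periodic, $2\pi$-Lipschitz and onto $[-1,1]$, and $\psi(2t)=\Theta(\psi(t))$.

Split the input $\omega$ into three blocks of length at most $\lceil\nu/3\rceil$. Their binary values are denoted by $\alpha,\alpha',j$. For each possible $\alpha$, let $e_\alpha$ be the indicator that the first block equals $\alpha$, written as a product of factors $\omega_i$ or $1-\omega_i$. Define $e'_{\alpha'}$ and $e''_j$ likewise. Adding one digit at a time, by splitting $e$ into $e\omega_i$ and $e-e\omega_i$, computes all these indicators with $C2^{\nu/3}$ products.

For each entry choose an integer $0\le k_{\alpha\alpha'j}<2^\tau$ such that $\psi$ takes the value $a(\alpha,\alpha',j)$ somewhere in the interval $2^{-\tau}[k_{\alpha\alpha'j},k_{\alpha\alpha'j}+1]$. Set
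$$t_{\alpha\alpha'}=\sum_{j\ge0}k_{\alpha\alpha'j}2^{-\tau(j+1)},$$
where $j$ runs over the values of the third block. The fractional part of $2^{\tau j}t_{\alpha\alpha'}$ lies in that same interval. With $\Theta^{\tau}$ the $\tau$-fold iterate, define
$$y_0=\sum_\alpha e_\alpha\Big(\sum_{\alpha'}\psi(t_{\alpha\alpha'})e'_{\alpha'}\Big),\qquad y_{j+1}=\Theta^{\tau}(y_j),\qquad P=\sum_je''_jy_j .$$
The inner sums are affine operations, so the complexity is at most $C\tau2^{\nu/3}$. In the ReLU case all products are computed by (1).

At a binary input, $P=\psi(2^{\tau j}t_{\alpha\alpha'})$, which gives the error bound. In the square case, for $\omega\in[0,1]^\nu$, each of the three families of indicators is nonnegative and sums to one. Since $\Theta$ preserves $[-1,1]$, we get $|P|\le1$. ♦

The next lemma passes from grid points to all points. It adapts the median technique of [6, 7] to square networks. For $\mathbf z$ in the grid $\{0,2^{-b},\dots,1-2^{-b}\}^N$, let $\omega(\mathbf z)\in\{0,1\}^{Nb}$ list its binary digits.

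**Lemma 4.** *Let $Z\subset[0,1]^N$, $G:Z\to\mathbb R^q$, $0<\epsilon\le Y$ and $b,n\ge1$. Let $P$ be a basic network of complexity at most $n$ such that*
$$\|P(\omega(\mathbf z))-G(\mathbf x)\|_\infty\le\epsilon$$
*for all $\mathbf x\in Z$ and all grid points $\mathbf z$ with $\|\mathbf z-\mathbf x\|_\infty\le2^{1-b}$. In the square case assume also that $\|P\|_\infty\le Y$ on $[0,1]^{Nb}$. Then a basic network approximates $G$ on $Z$ within $3\epsilon$ in the maximum norm, with complexity at most*
$$(2N+1)n+CN^2(b+q)\big(b+\log(2nNY/\epsilon)\big).$$

*Proof.* Put $w=2^{-b}/(2N+1)$ and
$$\mathbf x^i=(1-2^{-b})\mathbf x+iw(1,\dots,1),\qquad 0\le i\le2N.$$
These points lie in $[0,1)^N$, within $2^{-b}$ of $\mathbf x$. Call $i$ *good* if every coordinate of $\mathbf x^i$ has distance at least $w/2$ from $2^{-b}\mathbb Z$. Each coordinate rules out at most one index, so at least $N+1$ indices are good.

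Take $H$ from Lemma 2 with $\mu=w/4$ and $\eta=\min\{w/4,\ \epsilon/(2\cdot4^nNbY)\}$. For each coordinate $t$ of each $\mathbf x^i$, compute
$$\tilde\omega_j=H\Big(t-\sum_{l<j}2^{-l}\tilde\omega_l-2^{-j}\Big),\qquad1\le j\le b .$$
These numbers always lie in $[0,1]$. Suppose that $i$ is good. With exact earlier digits, the argument of $H$ has modulus at least $w/2$, and its sign determines the $j$-th digit. By induction, the computed earlier digits move the argument by at most $\eta\le w/4$. Hence every $\tilde\omega_j$ is within $\eta$ of the true digit, and equals it in the ReLU case.

In the square case $P$ is a polynomial of degree at most $2^n$. Markov's inequality bounds its partial derivatives on $[0,1]^{Nb}$ by $2\cdot4^nY$. In both cases, therefore, $P(\tilde\omega)$ is within $2\epsilon$ of $G(\mathbf x)$ for every good $i$. The same then holds for the componentwise median of the $2N+1$ outputs.

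A median is obtained by sorting, with at most $(2N+1)^2$ comparisons
$$(u,v)\mapsto\big(u-(u-v)_+,\ v+(u-v)_+\big).$$
Each comparison is nonexpansive in the maximum norm. In the square case it thus suffices to approximate $z_+$ within $\epsilon/(2N+1)^2$ on $[-4Y,4Y]$. By Lemma 2, each digit and each comparison costs at most $C(b+\log(2nNY/\epsilon))$ neurons. ♦

## 4 Neural networks for compositional functions

We begin with a single node. The proof quantizes a multiscale expansion, as in [7]. Each level corrects the errors of the previous one, so that tables of fixed precision suffice.

**Proposition 1.** *Let $g:[0,1]^k\to\mathbb R$ satisfy $\|g\|_{W^\infty_{m,k}}\le1$, and let $0<\epsilon\le1/2$. A basic network of complexity at most $C\epsilon^{-k/(3m)}$ approximates $g$ uniformly within $\epsilon$.*

*Proof.* Let $I$ be a half-open dyadic cube of side $2^{-j}$ with lower corner $\mathbf z_I$. The Taylor polynomial $T_I$ of $g$ at $\mathbf z_I$, of degree $m-1$, satisfies $|g-T_I|\le C_02^{-jm}$ on $I$, where $C_0\ge1$. Starting from $g_{-1}=0$, we construct functions $g_j$ that are polynomials of degree less than $m$ on each such cube and satisfy
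$$|g-g_j|\le2C_02^{-jm}.\tag{2}$$

Suppose that (2) holds for $j-1$. Then $T_I-g_{j-1}$ is a polynomial on $I$, bounded by $C_0(1+2^{m+1})2^{-jm}$. By equivalence of norms on polynomials, it equals
$$C_12^{-jm}\sum_{|\alpha|<m}a_{j,\alpha}(I)\,\big(2^j(\mathbf x-\mathbf z_I)\big)^\alpha,\qquad|a_{j,\alpha}(I)|\le1,\tag{3}$$
where $C_1$ depends only on $k$ and $m$. The cube $I$ is specified by $jk$ binary digits. Apply Lemma 3 to each table $a_{j,\alpha}$, with a fixed $\tau$ such that $2\pi2^{-\tau}C_1m^k\le C_0$. Define $g_j-g_{j-1}$ as (3), with the network outputs in place of $a_{j,\alpha}(I)$. Then $|g_j-T_I|\le C_02^{-jm}$ on $I$, and (2) follows.

Let $j_*=\lceil m^{-1}\log(1/\epsilon)\rceil$ and $b=mj_*$. We compute $g_{j_*}(\mathbf z)$ from the digits $\omega(\mathbf z)$ of a grid point. At level $j$, the first $j$ digits of each coordinate address the tables. The local coordinates $2^j(\mathbf z-\mathbf z_I)$ are the affine expressions $\sum_{j<i\le b}2^{j-i}\omega_i$. The tables cost at most
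$$C\sum_{j\le j_*}2^{jk/3}\le C\epsilon^{-k/(3m)}$$
neurons, and $Cj_*$ further products are needed.

In the square case these products are exact. The resulting network is bounded by $C$ on $[0,1]^{kb}$, since table outputs and local coordinates are bounded by one there. In the ReLU case, a product of bounded numbers can be approximated within $\delta$ with $C\log(1/\delta)$ neurons and weights [14, Proposition 3]. We take $\delta=\epsilon/(Cj_*)$.

Since $g$ is 1-Lipschitz in the maximum norm and $2^{-b}\le\epsilon$, Lemma 4 applies with tolerance $C\epsilon$. It multiplies the complexity by $2k+1$ and adds at most $C\log^2(1/\epsilon)$. Rescaling $\epsilon$ finishes the proof. ♦

**Theorem 1.** *Let $\mathbf f$ satisfy A1. For every integer $n_w\ge1$ there is a network $\mathbf f^{NN}$ of complexity at most $n_w|\mathcal V_G|$ with*
$$\|\mathbf f(\mathbf x)-\mathbf f^{NN}(\mathbf x)\|_p\le CL_{\max}\Lambda|\mathcal V_G|\,n_w^{-3/r},\qquad\mathbf x\in[-R,R]^d .$$
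*In particular, tolerance $\epsilon$ is reached with complexity at most*
$$|\mathcal V_G|+C(L_{\max}\Lambda)^{r/3}|\mathcal V_G|^{1+r/3}\epsilon^{-r/3}.\tag{4}$$

**Remark 1.** Theorem 2 of [1] has the same neuron budget and a prefactor of the same form, with $n_w^{-1/r}$ in place of $n_w^{-3/r}$.

*Proof of Theorem 1.* Rescale each general node to the unit cube, where its norm is at most $C\Lambda$. Proposition 1 gives a basic network with at most $n_w/2$ neurons and error at most $C\Lambda n_w^{-3/r}$. When $n_w$ is below a fixed constant, a constant function does this. By Lemma 2(3), we may keep the values of the approximant in the range of the node, so all compositions remain defined.

As in [1, Proposition 3], substitute the approximants one at a time, in order of increasing layer. At each substitution the later layers are still the original ones. The output therefore changes by at most $L_{i,j}$ times the error of the node. Sum these changes and apply Lemma 1. ♦

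**Remark 2.** The construction also gives a result for the number of weights. In Lemma 3, make the first block empty and split the digits evenly between the other two. The table then has at most $C\tau2^{\nu/2}$ connections, including those of affine operations. The rest of Proposition 1 uses polylogarithmically many, and each affine operation can be realized by two basic neurons. Hence $C\epsilon^{-k/(2m)}$ weights suffice under A2. For integer smoothness, this is the endpoint that is excluded in [5, Theorem 5.1].

No lower bound can hold for all activations in A2, since some analytic activations reach every tolerance with a fixed number of neurons [15]. Call $\sigma$ *piecewise rational* if $\mathbb R$ splits into finitely many intervals, on each of which $\sigma$ is rational without poles. Examples are ReLU and the sigmoid $z/(1+|z|)$. The latter satisfies the hypotheses of [1].

**Theorem 2.** *Let $\sigma$ be piecewise rational, and let $k,m\ge1$. For every sufficiently small $\epsilon$ there is a smooth $g$, supported in $[0,1]^k$ and with $\|g\|_{W^\infty_{m,k}}\le1/2$, such that every network within $\epsilon$ of $g$ on $[0,1]^k$ has complexity at least $c\,\epsilon^{-k/(3m)}$.*

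*Proof.* We follow the VC-dimension method of [14], using this result of Goldberg and Jerrum [16, Theorem 2.2]. Suppose that membership in a family of sets with $W$ real parameters is a Boolean formula in $S$ polynomial equalities or inequalities, of degree at most $\Delta$ in the parameters and the point. Then the VC-dimension is at most $2W\log(8e\Delta S)$.

All scalar networks with $k$ inputs and at most $n$ neurons fit into one architecture, in which each neuron sees all inputs and all earlier neurons. It has $W\le(n+1)(n+k+1)$ parameters. Fix the piece of $\sigma$ used by each neuron. The first $j$ neurons are then rational functions of the parameters and inputs, with a common denominator, and their degrees satisfy $\Delta_{j+1}\le C(\Delta_j+1)$. The conditions that these pieces are the correct ones, and that the output is positive, are thus polynomial sign conditions of degree at most $C^n$. There are at most $C^n$ choices of pieces. Hence
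$$\text{the sets }\{\mathbf y:P(\mathbf y)>0\}\text{ have VC-dimension at most }Cn^3.\tag{5}$$
For piecewise polynomial activations, this bound is also contained in [13].

Fix $\chi\in C_c^\infty((-\frac12,\frac12)^k)$ with $\chi(0)=\partial_1\chi(0)=1$. Partition $[0,1]^k$ into $M^k$ equal cubes with centers $\mathbf y_i$. For signs $\theta_i=\pm1$, put
$$g_\theta(\mathbf y)=c_0M^{-m}\sum_i\theta_i\,\chi(M(\mathbf y-\mathbf y_i)).\tag{6}$$
Choose $c_0=c_0(k,m)$ so that the norm is at most $1/2$. Let $M$ be the largest integer with $c_0M^{-m}>\epsilon$. An $\epsilon$-approximant of $g_\theta$ has sign $\theta_i$ at $\mathbf y_i$. If every $g_\theta$ has one of complexity at most $n$, then (5) gives $M^k\le Cn^3$. ♦

## 5 Ordinary differential equations

With Section 6 in view, we include a control input from the start:
$$\dot{\mathbf x}=\mathbf f(\mathbf x,\mathbf u(t)),\qquad\mathbf x\in\mathbb R^d,\quad\mathbf u\in\mathbb R^q,\quad t\in[0,T].\tag{7}$$
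The control is constant on each of $N_t$ equal intervals, and its values form a vector $U\in\mathbb R^{qN_t}$. An autonomous equation is the case $q=0$, $N_t=1$.

Let $\mathbf f$ satisfy A1 on $[-R,R]^{d+q}$. In the $p$-norm, let $A$ be a bound for $\mathbf f$ and $B$ a Lipschitz constant. Put $N=d+qN_t$. Let $Z\subset[-R,R]^N$ be a set of pairs $(\mathbf x,U)$ whose trajectories $\boldsymbol\phi(t;\mathbf x,U)$ stay in $[-R,R]^d$.

Call an integer $s\ge1$ *admissible*, with constant $A_s$, if along all these trajectories $\dot{\boldsymbol\phi}$ has an $A_s$-Lipschitz derivative of order $s-1$ between switching times. The value $s=1$ is always admissible, with $A_1=AB$. By the chain rule, so is every $s\le\min m_{i,j}$. Define
$$\beta(r,s)=\max\Big\{\frac r3,\ \frac{2rs+6}{6s+3}\Big\}=\frac r3+\frac{(6-r)_+}{6s+3}.$$

**Theorem 3.** *Let $s$ be admissible and $0<\epsilon\le1/2$. There is a network $\boldsymbol\phi^{NN}$ with*
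$$\|\boldsymbol\phi(T;\mathbf x,U)-\boldsymbol\phi^{NN}(\mathbf x,U)\|_p\le\epsilon,\qquad(\mathbf x,U)\in Z,$$
*whose complexity is at most $Q\,\epsilon^{-\beta(r,s)}\log^5(1/\epsilon)$. The data are $d,q,N_t,R,T,A,B,e^{BT},A_s$ and the features of $\mathbf f$.*

**Remark 3.** For $r\ge6$, the flow has the same exponent as a single evaluation of the vector field. The proof combines three known ideas: multilevel Monte Carlo [17] over networks of increasing accuracy [11], random sampling of a high order residual [18], and fixing one random choice that works for all of finitely many inputs [19]. Lemma 4 then extends the estimate from the grid to $Z$.

*Proof of Theorem 3.* All vector norms are $p$-norms, and $a=r/3$. It suffices to reach error $Q\epsilon$ with a basic network.

*Step 1: parameters.* Put
$$\delta_0=\epsilon^{2s/(2s+1)},\qquad\delta_l=2^{-l}\delta_0,\qquad K=N_t\lceil\epsilon^{-2/(2s+1)}\rceil .$$
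Let $l_*$ be the first index with $\delta_{l_*}\le\epsilon$, so that $\delta_{l_*}\ge\epsilon/2$. Divide $[0,T]$ into $K$ equal intervals. Let $\mathcal I$ denote piecewise polynomial interpolation at $s$ equally spaced interior points of each. Its norm with respect to the supremum norm is at most a constant $c_s$. Since $K^{-s}\le\delta_0$, Taylor's theorem gives
$$\sup_t\|\dot{\boldsymbol\phi}-\mathcal I\dot{\boldsymbol\phi}\|\le(1+c_s)A_sT^s\delta_0\tag{8}$$
for every trajectory from $Z$.

Let $Y=R+T((2c_s+1)(A+1)+3)$. Let $\Pi$ clip each coordinate to $[-R,R]$, by the formula $-R+(z+R)_+-(z-R)_+$. Lemma 2(2), Lemma 2(3) and Theorem 1 give basic networks $F_l$ of complexity at most $Q\delta_l^{-a}$ with
$$\|F_l(\mathbf y,\mathbf u)-\mathbf f(\Pi\mathbf y,\mathbf u)\|\le\delta_l\quad\text{on }[-Y,Y]^d\times[-R,R]^q.$$

Let $b$ be the least positive integer with $4NR2^{-b}\le\epsilon$, and let $S$ be the least integer with $(3/4)^S\le\epsilon$. Set
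$$\xi=Nb+\log\big(4d(l_*+1)S\big),\qquad\Gamma=l_*+1+12dT(1+c_s)Be^{2BT},\qquad M_l=\lceil\xi\Gamma^2\delta_l^2/\epsilon^2\rceil .$$
Each of $b,S,l_*,\xi,\Gamma$ is at most $Q\log(1/\epsilon)$.

*Step 2: a sampled Picard iteration.* Fix $(\mathbf x,U)\in[-R,R]^N$. Given a path $\mathbf y:[0,T]\to[-Y,Y]^d$, define
$$\mathbf v_l(t)=F_l(\mathbf y(t),\mathbf u(t)),\qquad\mathbf v_{-1}=\mathcal I\mathbf v_0,\qquad\mathbf w_l=\mathbf v_l-\mathbf v_{l-1}\qquad(0\le l\le l_*).$$
Draw independent times $t_{l,i}$, uniformly in $[(i-1)T/M_l,\,iT/M_l]$, for $1\le i\le M_l$. One *sweep* replaces $\mathbf y$ by
$$\mathbf y^+(t)=\mathbf x+\int_0^t\mathbf v_{-1}+\sum_{l=0}^{l_*}\frac T{M_l}\sum_{i\le tM_l/T}\mathbf w_l(t_{l,i}).\tag{9}$$
Start from $\mathbf y\equiv\mathbf x$ and perform $S$ sweeps, with fresh times in each. The same times are used for all inputs.

We have $\|\mathbf v_{-1}\|\le c_s(A+1)$, $\|\mathbf w_0\|\le(1+c_s)(A+1)$, and $\|\mathbf w_l\|\le3\delta_l$ for $l\ge1$. Hence $\mathbf y^+$ stays in $[-Y,Y]^d$ for every input and every choice of times.

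*Step 3: fixing the times.* We use the maximal form of Hoeffding's inequality [20]. If $X_1,\dots,X_M$ are independent and centered, each confined to an interval of length $h$, then
$$\Pr\Big(\max_j|X_1+\dots+X_j|>u\Big)\le2e^{-2u^2/(Mh^2)}.$$

Condition on the earlier sweeps. Then $\mathbf w_l$ is a fixed function, with supremum norm $W_l$, say. Apply the inequality to each coordinate of $(T/M_l)\mathbf w_l(t_{l,i})$ minus its mean, with $h=2TW_l/M_l$ and $u=TW_l\sqrt{2\xi/M_l}$. The integral over a final incomplete interval contributes at most $TW_l/M_l$. So, with probability at least $1-2de^{-\xi}$,
$$\sup_t\Big\|\frac T{M_l}\sum_{i\le tM_l/T}\mathbf w_l(t_{l,i})-\int_0^t\mathbf w_l\Big\|\le3dTW_l\sqrt{\frac{\xi}{M_l}}\le\frac{3dTW_l\,\epsilon}{\Gamma\delta_l}.\tag{10}$$

Rescale the grid of Lemma 4 to $[-R,R]^N$. The probability that (10) fails for some grid input, sweep or level is at most
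$$2^{Nb}S(l_*+1)\cdot2de^{-\xi}\le1/2.$$
Fix times for which it never fails.

*Step 4: convergence.* Let $(\mathbf x,U)$ be a grid point, and let $(\mathbf x',U')\in Z$ be within $4R2^{-b}$ of it in every coordinate. Then $\|\mathbf x-\mathbf x'\|\le\epsilon$ and $\|\mathbf u(t)-\mathbf u'(t)\|\le\epsilon$. Write $\boldsymbol\phi$ for the trajectory of $(\mathbf x',U')$, and put
$$E=\sup_te^{-2Bt}\|\mathbf y(t)-\boldsymbol\phi(t)\|.$$
Clipping is nonexpansive and fixes $\boldsymbol\phi(t)$, so
$$\|\mathbf v_l(t)-\dot{\boldsymbol\phi}(t)\|\le\delta_l+B\epsilon+Be^{2Bt}E.\tag{11}$$
Together with (8), this gives $W_0\le Q\delta_0+(1+c_s)Be^{2BT}E$.

By the choice of $\Gamma$, and since $\epsilon\le\delta_0$, the error (10) at level zero is at most $Q\epsilon+E/4$. The levels $l\ge1$ together contribute at most $9dTl_*\epsilon/\Gamma\le9dT\epsilon$. Since $\mathbf v_{-1}+\sum_l\mathbf w_l=\mathbf v_{l_*}$, equations (9) and (11) yield
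$$\|\mathbf y^+(t)-\boldsymbol\phi(t)\|\le Q\epsilon+\tfrac14E+BE\int_0^te^{2Bt'}dt' .$$
Therefore $E^+\le\frac34E+Q\epsilon$. Initially $E\le\epsilon+AT$. After $S$ sweeps, $\|\mathbf y(T)-\boldsymbol\phi(T)\|\le Q\epsilon$.

*Step 5: the network.* With the times fixed, the value of (9) at any prescribed $t$ is an affine combination of $\mathbf x$ and finitely many outputs of the networks $F_l$. These outputs need the previous path only at prescribed times. Thus the final value $\mathbf y(T)$ is a basic network in $(\mathbf x,U)$.

We have $K\le2N_t\delta_0^2/\epsilon^2$ and $M_l\le5\xi\Gamma^2\delta_l^2/\epsilon^2$. The complexity is therefore at most
$$QS\Big(sK\delta_0^{-a}+2\sum_lM_l\delta_l^{-a}\Big)\le Q\log^4(1/\epsilon)\sum_{l=0}^{l_*}\epsilon^{-2}\delta_l^{2-a}.$$
The terms of the last sum are monotone in $l$. The first is $\epsilon^{-(2as+2)/(2s+1)}$, and the last is at most $C\epsilon^{-a}$. The total is at most $Q\epsilon^{-\beta(r,s)}\log^5(1/\epsilon)$.

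Finally, precompose with the affine map from digits to grid points. It sends $[0,1]^{Nb}$ into $[-R,R]^N$, so Step 2 supplies the boundedness required in Lemma 4. Step 4 supplies the accuracy. Lemma 4 now gives error $Q\epsilon$ on all of $Z$, with a complexity bound of the same form. ♦

**Example 1.** Consider a ring $\dot x_i=g_i(x_i,\dots,x_{i+k-1})$, with indices modulo $d$ and nodes uniformly bounded in $C^m$. Take $p=\infty$ and $s=m$, and fix $R$ and $T$. All data other than $d=|\mathcal V_G|$ are then bounded independently of $d$. For $(k,m)=(3,2)$, the exponent falls from $5/2$ in [1] to $4/5$. For $(k,m)=(6,1)$, it falls from $7$ to $2$.

## 6 Optimal control

We first treat the minimization of a cost $V(\mathbf x,\mathbf u)$ over $\mathbf u$.

**Assumption A3.** The set $D\subset\mathbb R^d$ is bounded, and $\mathcal U\subset\mathbb R^q$ is the closed Euclidean ball of radius $2\gamma>0$ about $\mathbf u_0$. There are an integer $m\ge2$ and constants $B_m$ and $0<\lambda_{\min}\le\lambda_{\max}$ such that, for each $\mathbf x\in D$:

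- $V(\mathbf x,\cdot)$ is $C^2$ on $\mathcal U$, with Hessian eigenvalues in $[\lambda_{\min},\lambda_{\max}]$;
- its minimizer satisfies $\|\mathbf u^*(\mathbf x)-\mathbf u_0\|_2\le\gamma$;
- along segments parallel to a coordinate axis, its derivative of order $m-1$ is $B_m$-Lipschitz.

For $m=2$ the last condition holds automatically with $B_2=\lambda_{\max}$, and A3 is the setting of [1, Section 6]. The *data of A3* are $q,\gamma,1/\gamma,\lambda_{\max},1/\lambda_{\min}$ and $B_m$.

As in [1], we unroll gradient descent with finite differences. The gain comes from the geometric convergence of the iteration, which allows the accuracy to increase from step to step. This is a familiar device in inexact gradient methods [21].

**Proposition 2.** *Assume A3. Suppose that for each $\eta\in(0,1/2]$ a basic network of complexity at most $n_0\eta^{-\beta}\log^{\ell}(1/\eta)$ approximates $V$ within $\eta$ on $D\times\mathcal U$, where $\beta>0$ and $\ell\ge0$ are fixed. Then for $0<\epsilon\le1/2$ a basic network approximates $\mathbf u^*$ on $D$ within $\epsilon$ in the Euclidean norm, with complexity at most*
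$$Q\,n_0\,\epsilon^{-\beta m/(m-1)}\log^{\ell}(1/\epsilon).$$
*The data are those of A3, and the constants may also depend on $\beta$ and $\ell$.*

*Proof.* If $\epsilon\ge\gamma$, use the constant $\mathbf u_0$. Otherwise put
$$\kappa=\lambda_{\min}/\lambda_{\max},\qquad\rho_j=(1-\kappa/2)^j,\qquad h_j=\rho_j^{1/(m-1)}/Q_1,\qquad\eta_j=h_j^m,$$
where $Q_1\ge2$ is chosen below. Let $V_j$ approximate $V$ within $\eta_j$.

Choose weights $c_0,\dots,c_{m-1}$ with $\sum_ic_iP(i)=P'(0)$ for all polynomials $P$ of degree less than $m$. Let $G_j$ have the components
$$(G_j)_l(\mathbf x,\mathbf u)=h_j^{-1}\sum_{i=0}^{m-1}c_iV_j(\mathbf x,\mathbf u+ih_j\mathbf e_l),\qquad1\le l\le q.$$
If all these points lie in $\mathcal U$, Taylor's theorem gives
$$\|G_j-\nabla_{\mathbf u}V\|_2\le C\sqrt q\,(B_mh_j^{m-1}+\eta_j/h_j)\le C\sqrt q\,(B_m+1)\rho_j/Q_1 .$$
Choose $Q_1\le Q$ so that this is at most $\lambda_{\min}\gamma\rho_j/2$, and so that $m/Q_1\le\kappa\gamma/2$.

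Define $\mathbf u_{j+1}=\mathbf u_j-G_j(\mathbf x,\mathbf u_j)/\lambda_{\max}$. We claim that $\|\mathbf u_j-\mathbf u^*\|_2\le\gamma\rho_j$, which holds for $j=0$. Given the claim for $j$, the ball of radius $\kappa\gamma/2$ about $\mathbf u_j$ lies in $\mathcal U$. This is clear for $j=0$, and for $j\ge1$ it follows from $\|\mathbf u_j-\mathbf u_0\|_2\le\gamma+\gamma\rho_1$. So the gradient estimate applies.

The exact gradient step fixes $\mathbf u^*$ and is $(1-\kappa)$-Lipschitz on $\mathcal U$. Hence
$$\|\mathbf u_{j+1}-\mathbf u^*\|_2\le(1-\kappa)\gamma\rho_j+\kappa\gamma\rho_j/2=\gamma\rho_{j+1},$$
which proves the claim.

Stop when $\gamma\rho_j\le\epsilon$. Step $j$ uses $mq$ copies of $V_j$. With $\beta'=\beta m/(m-1)$, the complexity is at most
$$Qn_0\log^{\ell}(1/\epsilon)\sum_{j:\ \rho_j>\epsilon/\gamma}\rho_j^{-\beta'}.$$
This geometric sum is at most $C\kappa^{-1}(\gamma/\epsilon)^{\beta'}$. ♦

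**Theorem 4.** *Let $V$ satisfy A3, and let it satisfy A1 on a cube containing $D\times\mathcal U$. For $0<\epsilon\le1/2$, a network of complexity at most*
$$Q\,\epsilon^{-rm/(3(m-1))}$$
*approximates $\mathbf u^*$ on $D$ within $\epsilon$ in the Euclidean norm. The data are those of A3 and the features of $V$.*

**Remark 4.** The discrete-time cost in [3, Corollary 3.7] is a sum of compositional functions of affine arguments, so it is covered with $m=2$. Its exponent improves from $8r+1$ to $2r/3$.

*Proof of Theorem 4.* By (4), Proposition 2 applies with $\beta=r/3$ and $\ell=0$. Then use Lemma 1. ♦

Now return to the system (7), with the terminal cost
$$J(\mathbf x,U)=\Psi(\boldsymbol\phi(T;\mathbf x,U)).$$
Let $U^*(\mathbf x)$ be the optimal control.

**Theorem 5.** *Let $\mathbf f$ and $\Psi:[-R,R]^d\to\mathbb R$ satisfy A1, with a common feature $r$. Let $J$ satisfy A3 on $Z=D\times\mathcal U\subset[-R,R]^{d+qN_t}$. Suppose that the trajectories from $Z$ stay in $[-R,R]^d$ and that $s$ is admissible. For $0<\epsilon\le1/2$ there is a network $U^{*NN}$ with*
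$$\|U^{*NN}(\mathbf x)-U^*(\mathbf x)\|_2\le\epsilon,\qquad\mathbf x\in D,$$
*whose complexity is at most*
$$Q\,\epsilon^{-\beta(r,s)\,m/(m-1)}\log^5(1/\epsilon).$$
*The data are those of Theorem 3 and A3, together with the features and a Lipschitz constant of $\Psi$.*

**Remark 5.** The choice $s=1$, $m=2$ is always available in the setting of [1, Theorem 6]. It gives the exponent $2r/3+2(6-r)_+/9$.

*Proof of Theorem 5.* Compose three basic networks, each of accuracy $\eta/Q$. The first is the flow network of Theorem 3. The second is an approximate clipping with values in $[-R,R]^d$, from Lemma 2. The third is the network for $\Psi$ from Theorem 1.

The composition approximates $J$ within $\eta$ on $Z$. Since $\beta(r,s)\ge r/3$, its complexity is at most $Q\eta^{-\beta(r,s)}\log^5(1/\eta)$. Apply Proposition 2 and Lemma 1. ♦

**Theorem 6.** *Let $\sigma$ be piecewise rational, and let $r=k/m$ for positive integers $k,m$. For every sufficiently small $\epsilon$, the following problems exist, with all data bounded in terms of $k$ and $m$.*

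1. *An autonomous equation as in Theorem 3 whose flow needs at least $c\,\epsilon^{-r/3}$ neurons for tolerance $\epsilon$.*
2. *For $m\ge2$, problems as in Theorems 4 and 5 whose optimal controls need at least $c\,\epsilon^{-rm/(3(m-1))}$ neurons for tolerance $\epsilon$.*

*Proof.* We use the functions $g_\theta$ in (6). They have compact support, so they serve as nodes on any fixed cube that A1 requires.

(1) Take $\dot{\mathbf y}=0$, $\dot z=g_\theta(\mathbf y)$ and $T=1$, with initial states in $[0,1]^k\times\{0\}$. The last component of the flow is $g_\theta(\mathbf y)$, so Theorem 2 applies.

(2) For a scalar control, put
$$V(\mathbf y,u)=\tfrac12u^2+g_\theta(\mathbf y+u\mathbf e_1),\qquad\mathbf y\in[0,1]^k .$$
This cost has two general nodes, and $1/2\le V_{uu}\le3/2$. The equation $V_u=0$ gives $|u^*|\le1/2$. Thus A3 holds with $u_0=0$, $\gamma=1/2$ and $B_m=3/2$. The same cost arises in Theorem 5 from
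$$\dot{\mathbf y}=0,\qquad\dot z=V(\mathbf y,u),\qquad z(0)=0,\qquad\Psi=z,\qquad T=N_t=1,\qquad R=2.$$
In both parts the velocities are constant in time, so $A_s=0$ for every $s$.

Since $V_u(\mathbf y_i,0)=\theta_ic_0M^{1-m}$, the minimizer $u^*(\mathbf y_i)$ has sign $-\theta_i$ and modulus at least $\frac23c_0M^{1-m}$. Take the largest $M$ for which this number exceeds $\epsilon$. If all these feedback laws have $\epsilon$-approximants of complexity at most $n$, the approximants shatter the $M^k$ centers. By (5),
$$n\ge cM^{k/3}\ge c\,\epsilon^{-k/(3(m-1))}.\qquad♦$$

## 7 Conclusions

For piecewise rational activations satisfying A2, the worst-case number of neurons has order $\epsilon^{-r/3}$ for compositional functions and $\epsilon^{-rm/(3(m-1))}$ for minimizers of strongly convex compositional costs. When $r\ge6$, the same exponents govern flows and continuous-time optimal control, up to logarithms. The upper bounds improve the exponents of [1] for every $r$ and every activation considered there.

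Several questions remain. For $r<6$, our upper and lower exponents for flows differ by $(6-r)/(6s+3)$, and we do not know the true value. The lower bounds do not cover transcendental activations such as $\tanh$. The polynomials $Q$ have not been optimized, and the one in Theorem 3 contains the state dimension explicitly, unlike the bound in [1, Theorem 4]. Finally, as in [1], weights are unrestricted real numbers. Ours require high precision and depend discontinuously on the target, so the results concern what networks can represent and give no guarantee for training.

## References

[1] W. Kang, Q. Gong, Neural network approximations of compositional functions with applications to dynamical systems, arXiv:2012.01698. Journal version: *SIAM J. Control Optim.* 60 (2022), 786–813.

[2] Q. Gong, W. Kang, F. Fahroo, Approximation of compositional functions with ReLU neural networks, *Systems Control Lett.* 175 (2023).

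[3] L. Grüne, K. Kleinberg, T. Kruse, M. Sperl, Convexity and strict convexity for compositional neural networks in high-dimensional optimal control, arXiv:2511.05339.

[4] W. Dahmen, Compositional sparsity, approximation classes, and parametric transport equations, arXiv:2207.06128.

[5] D. Yarotsky, A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, arXiv:1906.09477.

[6] J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, *SIAM J. Math. Anal.* 53 (2021).

[7] J. W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, *J. Mach. Learn. Res.* 24 (2023).

[8] T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693.

[9] Y. Yang, J. He, Deep neural networks with general activations: super-convergence in Sobolev norms, arXiv:2508.05141.

[10] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539.

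[11] A. Jacot, Polynomial speedup in diffusion models with the multilevel Euler–Maruyama method, arXiv:2603.24594.

[12] M. Paterson, L. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, *SIAM J. Comput.* 2 (1973).

[13] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* 20 (2019).

[14] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017).

[15] V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, *Neurocomputing* 25 (1999).

[16] P. Goldberg, M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18 (1995).

[17] M. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* 56 (2008).

[18] S. Heinrich, B. Milla, The randomized complexity of initial value problems, *J. Complexity* 24 (2008).

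[19] L. Adleman, Two theorems on random polynomial time, *Proc. 19th FOCS* (1978).

[20] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[21] M. Friedlander, M. Schmidt, Hybrid deterministic-stochastic methods for data fitting, *SIAM J. Sci. Comput.* 34 (2012).
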